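# Coordinating Constrained Units: A Nearly Square-Root Lower Bound on Rounds of Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Describing a network, or a learning trajectory, by constraints among small units suggests that the units could work in parallel. In this paper we determine the worst-case number of communication rounds that this requires for convex problems, up to an arbitrarily small loss in the exponent. We consider an action made of $L$ general convex Lipschitz terms, each coupling two consecutive states in $\mathbb R^n$. Each term is fully known to its own processor, which has unlimited computing power and may broadcast polynomially many bits per round. For every $\varepsilon>0$, and every $n$ between a sufficiently large power of $\log L$ and $L$, any randomized protocol needs $(nL)^{1/2-\varepsilon}$ rounds to find the least action within $1/10$. Classical path following needs $O(\sqrt{nL}\log L)$ rounds, so its exponent is optimal among all protocols. The same lower bound holds for evaluating a network of $L$ general nonexpansive layers. Both results come from an explicit simulation of $T$ successive look-ups, in tables of polynomial size, by a nonexpansive network of $T^{2+\varepsilon}$ neurons.

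## I. Introduction

A neural network can be specified by constraints that tie each unit to its parents, and the errors of Backpropagation are then Lagrange multipliers [2]. A lasting attraction of this view is that each constraint can be given to a different processor [3], [4]. Recent methods evaluate all layers at once by applying Newton's method to the constraints [5], [6]. Their speed has been related to the stability of the network [7].

Betti, Gori, Marullo and Melacci [1] place such constraints inside a principle of least action, and they name parallelization among their motivations. Their network follows a continuous path, and its units are coordinated at each instant by a linear system for the multipliers. They conjecture that an iteration seeded from the previous instant can replace the exact solution of this system. Behind the conjecture lies a broader question: how many rounds of exchange do constrained units need in order to solve their joint problem?

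Convex actions are the natural first case. For $L$ units of dimension $n$, path following [8] takes about $\sqrt{nL}$ linear solves. One might expect far fewer rounds when $n$ is small, since each unit then interacts with the others through a few variables.

The known lower bounds leave this possibility open. Nemirovski [9] initiated the study of parallel convex minimization, and Bubeck et al. [10] proved that about $\sqrt d$ rounds of gradient queries are needed in dimension $d$. Their functions couple all the variables. They also have short descriptions, which a processor that knew them could broadcast in one round. The bounds of [11], [12] likewise restrict either the access to the functions or the operations of the processors. For unrestricted protocols, the tradeoffs for planar linear programs in [13] stop at logarithmically many rounds, and the polynomial bounds for minimum cuts in [14] use exponentially large weights.

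In this paper we prove that $(nL)^{1/2-\varepsilon}$ rounds are necessary in the worst case, for polynomial bandwidth and $(\log L)^C\le n\le L$. Nothing is assumed about what the processors compute or send. The bound therefore covers finite-precision multiplier methods, splitting methods with exact local solvers, cutting planes and Newton-type methods. It also holds for the forward pass of a network with nonexpansive layers. As a by-product, it shows that the $\tilde O(\sqrt d)$ passes of the streaming solver for linear programs in [15] are optimal in the exponent.

The proof is a reduction from pointer chasing [16], [17]. The difficulty is that nonexpansive maps cannot amplify a signal, while each table look-up on short codewords uses up part of it. We store the lost part at addresses that depend on the signal, so that it forms a new codeword and can be used again. The codewords are those of Kautz and Singleton [18]. Expressing an evolution as the zero of a convex action goes back to Brezis and Ekeland [19], and redundancy was used to encode computations robustly in linear programs in [20].

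Our units are general functions, not affine maps followed by an activation. Some such generality is unavoidable, because units with short descriptions can all be broadcast in one round.

Section II sets up the model and proves the simulation theorem. Section III derives the lower bounds and compares them with known algorithms, and Section IV lists what remains open.

## II. Learning Framework

We start with an example. The neuron $x'=|x|$ preserves norms and never decreases products, since $|x||y|\ge xy$. Its graph is not convex, but the convex potential $F(q,q')=\max\{0,|q|-q'\}$ vanishes on it and satisfies
$$F(q,q')\ge xq-|x|\,q'\qquad\text{for }|x|\le1 .$$
Along a chain of such neurons the right-hand sides telescope, so the true activations serve as multipliers. We will build units with the same two properties that perform long computations.

We now state the two problems formally. Norms of vectors are Euclidean, and the input $e\in\mathbb R^n$ is public, with $|e|\le1$.

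**Least action.** Find the minimum of
$$\mathscr A(q)=\sum_{\ell=1}^L F_\ell(q_{\ell-1},q_\ell),\qquad q_0=e,\quad q_\ell\in\mathbb R^n,\quad |q_\ell|\le1. \tag{1}$$
Each $F_\ell$ is convex, is 1-Lipschitz in each argument, and takes values in $[0,2]$ on the product of the two unit balls.

**Evaluation.** Find $x_L$, where $x_0=e$, $x_\ell=f_\ell(x_{\ell-1})$, and each $f_\ell:\mathbb R^n\to\mathbb R^n$ is nonexpansive (1-Lipschitz).

Processor $\ell$ knows $F_\ell$, or $f_\ell$, completely. In each round of a *protocol with bandwidth $B$*, the processors simultaneously write at most $B$ bits each on a common board. A message may depend arbitrarily on the processor's own function, on the earlier contents of the board and on shared random bits. The answer is computed from the board and the random bits. On every instance it must be correct with probability at least $2/3$.

### A. The Multipliers at a Single Instant

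The linear system of [1] is not itself the obstacle. Its constraints are $G^j=x^j-\sigma(\sum_i w_{ji}x^i+b_j)$ for neurons and $G^j=x^j-e^j$ for inputs. Its matrix [1, Eq. (7)] is
$$\mathcal G_{ij}=\frac{\langle\nabla_xG^i,\nabla_xG^j\rangle}{m_x}+\frac{\langle\nabla_{W,b}G^i,\nabla_{W,b}G^j\rangle}{m_W},$$
where $m_x,m_W>0$ are the masses and the biases count as learnable weights.

**Proposition 1.** *Suppose that each neuron has at most $k$ parents, $|x^j|\le1$, $|\sigma'|\le1$, and $W$ has operator norm at most $\rho$. Then*
$$\frac{1}{m_x+\rho^2m_W}\,I\preceq\mathcal G\preceq\Big(\frac{(1+\rho)^2}{m_x}+\frac{k+1}{m_W}\Big)I .$$

*Proof.* Let $\Sigma$ be the diagonal matrix of the values of $\sigma'$, with zeros at the inputs. Then
$$\lambda^\top\mathcal G\lambda=\frac{|\lambda-W^\top\Sigma\lambda|^2}{m_x}+\frac1{m_W}\sum_j\beta_j(\Sigma\lambda)_j^2,\qquad 1\le\beta_j\le k+1 .$$
This gives the upper bound. For the lower bound, apply Cauchy–Schwarz to $|\lambda|\le|\lambda-W^\top\Sigma\lambda|+\rho|\Sigma\lambda|$. ∎

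The ratio $\kappa$ of the two bounds does not depend on the size of the network. A Richardson iteration uses only exchanges between neighbors and contracts the error by $1-1/\kappa$. Suppose that, along a given trajectory, the exact multipliers change by at most $\Delta$ per time step. One seeded iteration per step, started from the exact value, then keeps the error below $\kappa\Delta$. This supports the conjecture of [1] for a single instant. The lower bounds below concern the whole nonlinear problem.

### B. Gates and Least Action

A *gate* is a set $\Gamma\subset\mathbb R^n\times\mathbb R^n$ that contains $(0,0)$ and satisfies
$$|x'|=|x|,\qquad\langle x',y'\rangle\ge\langle x,y\rangle\qquad\text{for all }(x,x'),(y,y')\in\Gamma. \tag{2}$$
The identity is a gate, and so is a product of gates on disjoint sets of coordinates. A *circuit* of width $n$ and depth $L$ is a sequence of $L$ gates on $\mathbb R^n$. A *run* is a sequence $x_0,\dots,x_L$ with $(x_{\ell-1},x_\ell)\in\Gamma_\ell$ for all $\ell$.

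**Proposition 2.** *Every gate $\Gamma$ is contained in the graph of a nonexpansive map of $\mathbb R^n$. Moreover,*
$$F_\Gamma(q,q')=\sup\{\langle x,q\rangle-\langle x',q'\rangle:(x,x')\in\Gamma,\ |x|\le1\}$$
*is an admissible term of (1), and it vanishes on $\Gamma$.*

*Proof.* By (2), $|x'-y'|\le|x-y|$. Kirszbraun's theorem [21] states that a nonexpansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a nonexpansive extension to the whole space.

The function $F_\Gamma$ is a supremum of linear functions, one of which is zero. Each is 1-Lipschitz in each argument and at most 2 on the unit balls. By (2), each is nonpositive on $\Gamma$. ∎

All our circuits are made from one kind of gate. Fix a coordinate, called the *sink*, and a set $I$ of other coordinates. For each $w$ in a finite set, let $u(w),u'(w)\in\mathbb R^I$ be unit vectors with nonnegative entries. The *lock* from $u$ to $u'$ with *toll* $\tau\in(0,1]$ consists of the pairs
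$$\big(a,\ b\,u(w)\big)\longmapsto\big(\sqrt{a^2+\tau b^2},\ \sqrt{1-\tau}\,b\,u'(w)\big),\qquad a,b\ge0. \tag{3}$$
The first entry is the sink, and the lock is the identity on all remaining coordinates. We call a squared norm *energy*. Thus a lock moves a fraction $\tau$ of the energy on $I$ to the sink.

**Proposition 3.** *If $\langle u(w),u(\tilde w)\rangle\le\tau$ whenever $w\ne\tilde w$, then the lock is a gate.*

*Proof.* Norms are preserved. Take two inputs with data $(a,b,w)$ and $(\tilde a,\tilde b,\tilde w)$. By Cauchy–Schwarz, the product of their output sinks is at least $a\tilde a+\tau b\tilde b$.

If $w\neq\tilde w$, this already dominates the inner product of the inputs, and the outputs on $I$ add a nonnegative amount. If $w=\tilde w$, the outputs on $I$ add $(1-\tau)b\tilde b$, for a total of at least $a\tilde a+b\tilde b$. ∎

### C. Simulation of a Sequential Computation

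The assignment $w\mapsto u'(w)$ is arbitrary, so a lock can perform a table look-up. A plain chain of $T$ locks, however, keeps a constant signal only with tolls of order $1/T$. With the codewords below this takes width about $T^2$, hence about $T^3$ neurons. The next theorem brings the number of neurons close to $T^2$ and allows a much smaller width.

Let $N,s\ge2$ and $J\ge0$ be integers, and set
$$g=\lceil(J+1)\log_2N\rceil,\qquad K=256g,\qquad R=\lceil8\ln(4s)\rceil,\qquad S=4RKs,$$
$$\eta=\frac1s,\qquad\tau_0=\frac1{32s^2},\qquad\tau_1=\frac1{32s}.$$

A *word* is a string over $[N]=\{1,\dots,N\}$ of length at most $J+1$. To the words of each length we assign distinct polynomials $\phi_w$ of degree less than $g$, with coefficients in $\{0,1\}$. Modulo any prime, two such polynomials agree at fewer than $g$ points.

Choose primes $P\in[32gs^2,64gs^2]$ and $D\in[Ks,2Ks]$. The *key* $c(w)\in\mathbb R^{P^2}$ is the indicator vector of the graph of $\phi_w$ over $\mathbb F_P$, divided by $\sqrt P$. The *addresses* of $w$ are
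$$\alpha_h(w)=\phi_w(h)\bmod D,\qquad 1\le h\le Ks.$$
Distinct words of the same length satisfy
$$\langle c(w),c(\tilde w)\rangle\le\tau_0,\qquad\#\{h:\alpha_h(w)=\alpha_h(\tilde w)\}<g. \tag{4}$$
A *register* is a block of $P^2$ coordinates, which can hold a key.

**Theorem 1.** *Let $0\le p\le J$ be an integer, let $T=s^J$, and let $\pi_1,\dots,\pi_T$ be arbitrary maps of $[N]$ to itself. There is a circuit of width at most $S^{p+5}$ and depth at most $S^{2J-p}$ with the following properties.*

1. *The circuit has a distinguished register, its port, and a sink. For every $v\in[N]$, it has a run that starts with $c(v)$ in the port and ends with $\sqrt{1-\eta}\,c(\pi_T\circ\cdots\circ\pi_1(v))$ in the port and $\sqrt\eta$ in the sink. All other coordinates vanish at both ends.*
2. *Each gate depends on at most one map $\pi_t$. The layout of the circuit, including which $t$ belongs to which gate, does not depend on the maps.*

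*Proof.* Let $\Pi$ be the composition of $s^j$ consecutive maps, and let it act on a word by changing the last letter. By induction on $j$ we build a circuit for $\Pi$, called a *cell of level $j$*. For every $b\ge0$ and every word $w$ of length $J+1-j$, it will have a run
$$\text{port}=b\,c(w)\quad\longmapsto\quad\text{port}=b\sqrt{1-\eta}\,c(\Pi w),\quad\text{sink}=b\sqrt\eta, \tag{5}$$
with all other coordinates zero at both ends. We call those other coordinates its *workspace*. Runs made of locks can be multiplied by any $b\geq0$, so it suffices to treat $b=1$.

A cell of level 0 is the lock from $c(w)$ to $c(\Pi w)$ with toll $\eta\ge\tau_0$.

**Construction.** Let $j\ge1$ and write $\Pi=\Pi_s\circ\dots\circ\Pi_1$, where each factor consists of $s^{j-1}$ maps. If $w$ ends in the letter $v$, let $w_i$ be $w$ followed by the letter $\Pi_i\circ\cdots\circ\Pi_1(v)$, for $0\le i\le s$. Then $w_i=\Pi_iw_{i-1}$. Deleting the last letter of $w_i$ gives $w$, and deleting the next-to-last letter of $w_s$ gives $\Pi w$.

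Besides its port, its sink and the workspace of its subcells, the cell has:

- registers $(r,k)$, for $1\le r\le R$ and $1\le k\le K$;
- $D$ further registers, called *slots* and indexed by $\mathbb F_D$;
- single coordinates $(h,\alpha)$, called *tallies*, for $1\le h\le Ks$ and $\alpha\in\mathbb F_D$.

The locks listed below use the sink of the cell. Each acts only on the coordinates where its input or output can lie.

*Step 1.* A lock with toll $\tau_0$ takes $c(w)$ in the port to the vector that has $K^{-1/2}c(w_0)$ in each register $(1,k)$.

Steps 2–4 form a *cycle*, which is repeated for $r=1,\dots,R$. Within a cycle, Steps 2 and 3 are carried out for $k=1,\dots,K$ in turn, and then Step 4 is carried out once.

*Step 2.* For $i=1,\dots,s$, put $h=(k-1)s+i$ and do the following.

- A lock with toll $\tau_0$ moves the key $c(w_{i-1})$ to slot $\alpha_h(w)$. It takes the key from register $(r,k)$ if $i=1$, and from slot $\alpha_{h-1}(w)$ otherwise.
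- For every $\alpha\in\mathbb F_D$, apply the cell of level $j-1$ for $\Pi_i$, with slot $\alpha$ as its port and tally $(h,\alpha)$ as its sink. Only the copy with $\alpha=\alpha_h(w)$ receives a nonzero input.

*Step 3.* A lock with toll $\tau_0$ returns $c(w_s)$ from its slot to register $(r,k)$.

*Step 4.* The tallies now hold a multiple of a unit vector $u(w)$, which has positive entries $\gamma_h$ at the positions $(h,\alpha_h(w))$ and zeros elsewhere. If $r<R$, a lock with toll $\tau_1$ takes $u(w)$ to the vector that has $K^{-1/2}c(w_0)$ in each register $(r+1,k)$. If $r=R$, a lock with toll 1 empties the tallies into the sink.

*Step 5.* After the last cycle, every register $(r,k)$ holds a multiple of $c(w_s)$. A lock takes their normalized concatenation to $c(\Pi w)$ in the port. Its toll is chosen so that the sink ends with energy exactly $\eta$.

**Validity of the locks.** By (3) and (5), all amplitudes depend only on the position in the construction. They depend neither on $w$ nor on the maps.

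We index the locks of Steps 1 and 4 by all words of length $J+1-j$. We index those of Steps 2, 3 and 5 by all words of length $J+2-j$, reading $w$ and $\Pi w$ from the longer word by deleting a letter. None of these locks then depends on the maps, which enter only at level 0.

In Steps 1, 2, 3 and 5, distinct input vectors have inner product at most $\tau_0$, by (4). Proposition 3 therefore applies to Steps 1–3. It applies to Step 5 once we know that its toll lies in $[\tau_0,1]$.

For Step 4, let $E_r$ be the total energy in the registers $(r,\cdot)$ at the start of cycle $r$. The fraction of it that returns to these registers is
$$(1-\tau_0)^{s+1}(1-\eta)^s\ge\tfrac12\cdot\tfrac14=\tfrac18 . \tag{6}$$
The nonzero tally with $h=(k-1)s+i$ receives energy
$$\eta(1-\tau_0)^i(1-\eta)^{i-1}E_r/K .$$
These $Ks$ values are within a factor 8 of one another, so $\gamma_h^2\le8/(Ks)$. For $w\ne\tilde w$, (4) now gives
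$$\langle u(w),u(\tilde w)\rangle\le\frac{8g}{Ks}=\tau_1 ,$$
as Proposition 3 requires.

**Energy.** By (6), the tallies receive at most $\frac78E_r$ in cycle $r$. Hence $E_r\le(7/8)^{r-1}$ and $\sum_rE_r\le8$.

Let $E_*$ be the energy in the sink just before Step 5. Step 1 contributes $\tau_0$ to it. Steps 2 and 3 contribute at most $(s+1)\tau_0E_r$ in cycle $r$. Step 4 contributes at most $\tau_1E_r$ if $r<R$, and at most $(7/8)^R\le1/(4s)$ if $r=R$. Therefore
$$E_*+\tau_0\le(8s+10)\tau_0+8\tau_1+\frac1{4s}\le\frac{13+8+8}{32s}<\eta .$$
The toll needed in Step 5 is $(\eta-E_*)/(1-E_*)$, which thus lies in $[\tau_0,1]$. After Step 5 only the port and the sink are nonzero. Since the norm is preserved, (5) holds.

**Size.** At the levels $j\le p$, we run the $D$ copies in Step 2 simultaneously, on separate workspaces. Each resulting gate is a product of $D$ copies of one gate, so it still depends on at most one map. At the levels $j>p$, we run the copies one after another on a common workspace, which each of them leaves at zero.

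Let $L_j$ and $n_j$ be the depth and width of a cell of level $j$, so that $L_0=1$. For $j\le p$,
$$L_j\le2+R\big(1+K(s+1+sL_{j-1})\big)\le SL_{j-1}.$$
For $j>p$ the same bound holds with $DL_{j-1}$ in place of $L_{j-1}$. Since $D\le S$, we get $L_J\le S^{2J-p}$.

Apart from the workspace of its subcells, a cell has at most
$$Z=1+P^2(1+RK+D)+KsD$$
coordinates. Our parameters give $(J+1)Z\le gZ\le S^5$. We have $n_j\le Z+Dn_{j-1}$ for $j\le p$, and $n_j\le Z+n_{j-1}$ otherwise. Hence $n_J\le(J+1)ZD^p\le S^{p+5}$. The cell of level $J$ is the required circuit. ∎

## III. Complexity Analysis

In *pointer chasing*, Alice and Bob hold maps $\pi_A$ and $\pi_B$ of $[N]$ to itself, with $N$ even. Put $\pi_t=\pi_A$ for odd $t$ and $\pi_t=\pi_B$ for even $t$. They must find the parity of $\pi_T\circ\cdots\circ\pi_1(1)$. We use the following weak form of a theorem of Yehudayoff [17], which sharpens that of Nisan and Wigderson [16].

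*There is a constant $c_0>0$ such that every public-coin protocol for pointer chasing, with error at most $1/3$ and at most $T/2$ messages, sends in the worst case at least*
$$c_0N/T^2-T\log_2N\quad\text{bits}. \tag{7}$$

Apply Theorem 1 to these maps. Append one lock with toll $\tau_0$ that takes $c(v)$ to the first or the second coordinate vector of the port, according to the parity of $v$. We call the result the *parity circuit*.

Its run from $e=c(1)$ ends at a unit vector $y_0$ if the answer is even, and at a unit vector $y_1$ if it is odd. These two vectors do not depend on the maps, and
$$1-\langle y_0,y_1\rangle=(1-\eta)(1-\tau_0)\ge\tfrac14 . \tag{8}$$

### A. Lower Bound for All Protocols

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is a constant $C$ such that the following holds whenever*
$$(\log_2(2LB))^C\le n\le L .$$
*A protocol with bandwidth $B$ needs at least $(nL)^{1/2-\varepsilon}$ rounds, in the worst case, for each of these tasks:*

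*(a) finding the least action (1) within $1/10$;*

*(b) finding the output $x_L$ of a network of $L$ nonexpansive layers of width $n$ within $1/3$.*

*Proof.* **Parameters.** Put
$$\mu=\log_2(2LB),\qquad N=(2LB)^5,\qquad s=\lceil\mu^{3/\varepsilon}\rceil,\qquad \bar S=s^{1+\varepsilon},$$
$$p=\lfloor\log_{\bar S}n\rfloor-5,\qquad J=\big\lfloor(\log_{\bar S}L+p-1)/2\big\rfloor .$$
The case $L=1$ is trivial. Otherwise $\mu\ge2$, so the hypothesis gives $L\ge2^C$ and $\mu\ge C$. By taking $C$ large we may thus assume that $L$ and $\mu$ are large and that $4\bar S^5\le n^{\varepsilon/2}$.

Since $n\le L$, we have $0\le p\le J\le\mu$. Hence $g=O(\mu^2)$ and
$$S=O(\mu^2s\log s)\le\mu^3s\le\bar S .$$
The circuit of Theorem 1 therefore has width at most $n$ and depth at most $L/\bar S\le L-2$. Also $T=s^J\le L$. Finally, $2J\ge\log_{\bar S}(nL)-9$, which gives
$$T=\bar S^{J/(1+\varepsilon)}\ge(nL)^{(1-\varepsilon)/2}\,\bar S^{-5}\ge4(nL)^{1/2-\varepsilon}. \tag{9}$$

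Pad the parity circuit with idle coordinates and identity gates to width $n$ and depth $L-1$. Let $\Gamma_1,\dots,\Gamma_{L-1}$ be its gates, and let $x_0=e,\dots,x_{L-1}$ be its run. All the $x_\ell$ are unit vectors.

**Task (a) determines the parity.** Let $F_\ell=F_{\Gamma_\ell}$ for $\ell<L$, and let $F_L(q,q')=|q-y_0|$. If the answer is even, the run has zero action.

If the answer is odd, use the pair $(x_{\ell-1},x_\ell)$ in the supremum that defines $F_\ell$. For every $q$ we obtain
$$\begin{aligned}
\mathscr A(q)&\ge\sum_{\ell<L}\big(\langle x_{\ell-1},q_{\ell-1}\rangle-\langle x_\ell,q_\ell\rangle\big)+|q_{L-1}-y_0|\\
&=1-\langle y_1,q_{L-1}\rangle+|q_{L-1}-y_0|\\
&\ge1-\langle y_1,y_0\rangle\ \ge\ \tfrac14 .
\end{aligned}$$
An estimate of the minimum within $1/10$ separates the two cases.

**Task (b) determines the parity.** Let $f_\ell$ be a nonexpansive extension of $\Gamma_\ell$, chosen as a function of $\Gamma_\ell$ alone, and let $f_L$ be the identity. The output is $y_0$ or $y_1$. By (8), these vectors are at distance at least $1/\sqrt2>2/3$.

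**Reduction.** Suppose that a protocol solves either task in at most $T/4$ rounds. By Theorem 1, each processor's function is determined by $\pi_A$ alone or by $\pi_B$ alone. Alice and Bob can therefore simulate a round with two messages of at most $LB$ bits each.

They thus solve pointer chasing with at most $T/2$ messages and at most $L^2B$ bits. But (7) is at least $32c_0L^3B^5-5L\mu$, which exceeds $L^2B$ for large $L$. So more than $T/4$ rounds are needed, and (9) completes the proof. ∎

The proof shows that the bound persists when the units are pooled, in a fixed way, on just two machines.

**Initial conditions.** Knowing the solution at a nearby input does not remove the bound in (b). The networks just constructed have the zero trajectory at input $0$, and the trajectory $\delta x_\ell$ at input $\delta e$. Suppose that the input moves from $0$, where all states are known, to $\delta e$. However small $\delta>0$ is, finding the new output within $\delta/3$ needs the number of rounds in Theorem 2.

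### B. Comparison with Path Following

The matching upper bound for (a) is classical [8], [22]. We include it to check that short messages suffice.

**Proposition 4.** *For $0<\delta<1$, a deterministic protocol with bandwidth $O(n^2\log(2nL))$ finds the least action within $\delta$ in $O(\sqrt{nL}\log(2nL/\delta))$ rounds.*

*Proof.* We minimize $\sum_\ell z_\ell$ subject to
$$|q_{\ell-1}|\le1,\qquad|q_\ell|\le1,\qquad F_\ell(q_{\ell-1},q_\ell)\le z_\ell\le4,$$
where $q_0$ is a constant. Every convex body in $\mathbb R^k$ has a self-concordant barrier with parameter $O(k)$ [8]. Processor $\ell$ chooses such a barrier $\Phi_\ell$ for its own body. The sum $\Phi$ has parameter $\vartheta=O(nL)$. Each body has bounded diameter and contains the unit ball around the starting point, where the variables $q_\ell$ are $0$ and the variables $z_\ell$ are $3$.

The short-step method [22, Ch. 2] takes Newton steps on $\Phi+t\langle\gamma,\cdot\rangle$ and keeps the Newton decrement at most $1/4$. An exact step reduces the decrement to $1/9$. If the gradient in the local norm, and the Hessian in relative terms, are known up to a small constant, the step still reduces it to $1/6$. We may then multiply $t$ by $1\pm1/(20\sqrt\vartheta)$.

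First take $\gamma$ to be minus the announced gradient at the starting point, and decrease $t$ from 1 to $1/\mathrm{poly}(nL)$. The feasible set has diameter $O(\sqrt L)$, so the linear term is now negligible in every local norm. Replace $\gamma$ by the objective and increase $t$ to $2\vartheta/\delta$. The objective is then within $\delta$ of its minimum, after the stated number of steps.

In each round, processor $\ell$ announces the gradient and Hessian of $\Phi_\ell$, and everyone computes the next iterate. In the first round it uses the standard basis, in which the eigenvalues of its Hessian lie between a constant and $O(n^2)$. Later it uses a basis in which its last announced Hessian is the identity. Consecutive iterates are at local distance at most $1/2$. In this basis the new Hessian is therefore within a constant factor of the identity, and the gradient has norm $O(\sqrt n)$. Hence $O(\log(2nL))$ bits per entry suffice. ∎

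For polynomial bandwidth at least that of Proposition 4, and widths as in Theorem 2, task (a) therefore takes between $(nL)^{1/2-\varepsilon}$ and $O(\sqrt{nL}\log L)$ rounds.

### C. Comparison with Streaming Methods

The construction also applies when a single learner reads the constraints as a stream. A linear program in $d$ variables can be solved to inverse-polynomial accuracy with $\tilde O(d^2)$ memory and $\tilde O(\sqrt d)$ passes [15]. No fixed polynomial amount of memory improves the exponent.

**Corollary 1.** *Fix $\varepsilon>0$ and an integer $m\ge1$. For infinitely many $d$ there is a family of systems of $d^{O_{\varepsilon,m}(1)}$ linear inequalities in $d$ variables, with coefficients in $[-2,2]$ of $O(\log d)$ bits, such that:*

- *each system either has a solution in $[-1,1]^d$, or every point of that cube violates one of its inequalities by at least $1/(10d)$;*
- *a randomized streaming algorithm with $d^m$ bits of memory needs $d^{1/2-\varepsilon}$ passes to tell which, with error at most $1/3$.*

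*Proof.* Fix $J$ with $J/(2J+6)>1/2-\varepsilon$. Take $p=0$, $s$ large, $d=s^{2J+6}$ and $N=2d^{m+3}$. Then $S=O(s\log^2s)$, so the width $n$ and depth $L$ of the parity circuit satisfy $n(L+1)\le d$. The variables are $q_0,\dots,q_L$, padded to $d$ in number.

Each gate is a single lock. In a run from $c(1)$, that lock receives either zero or amplitudes $(a,b)$ fixed by its position. For these amplitudes and each word, let $(x,x')$ be the pair (3), extended by zeros, and impose
$$\langle x',q_\ell\rangle\ge\langle x,q_{\ell-1}\rangle .$$
Also impose, coordinate by coordinate, that $q_0=c(1)$, that $q_L=y_0$, and that $q_\ell=q_{\ell-1}$ outside the lock. There are at most $LN^{J+1}+O(d)$ inequalities.

If the answer is even, the run satisfies all of them, by Proposition 3. Suppose that it is odd and that $q$ violates none of them by more than $\zeta$. Along the run $x_\ell$, the quantity $\langle x_\ell,q_\ell\rangle$ is at least $1-n\zeta$ at the start. It falls by at most $n\zeta$ at each gate, and by (8) it is at most $3/4+n\zeta$ at the end. So $(L+2)n\zeta\ge1/4$, and $\zeta\ge1/(8d)$.

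Round all coefficients to multiples of $d^{-3}$ and relax each inequality by $d^{-2}$. This preserves feasibility in the even case and leaves a violation of at least $1/(10d)$ in the odd case.

Place the inequalities that depend on $\pi_B$ last in the stream. An algorithm with at most $T/4$ passes then gives a protocol with at most $T/2$ messages of $d^m$ bits each. Since $T^2\le d$, this contradicts (7). Finally, $T/4=s^J/4\ge d^{1/2-\varepsilon}$ for large $s$. ∎

## IV. Conclusions and Future Work

For convex actions made of general units, following a path and solving one linear system per step is optimal in the exponent of the number of rounds. This holds against all protocols of polynomial bandwidth, even when the units form a chain and have only polylogarithmic dimension. The lower bound also holds for networks of general nonexpansive layers, including when the solution at a nearby input is known.

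Three questions remain open. The first is whether the factor $(nL)^{\varepsilon}$ can be replaced by a power of a logarithm. The second is whether the bound holds when consecutive states interact only through the isotropic kinetic energy of [1], since our potentials depend on both states. The third concerns layers given by a weight matrix and a fixed activation. Their descriptions are short, so their parallel cost is a question about computation, which our argument does not address.
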